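# Sharp robustness thresholds for Catoni's estimator of the mean of a random matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minsker's matrix version of Catoni's M-estimator truncates individual eigenvalues of the residuals rather than whole observations. We ask how well it resists outliers of the same kind. Every observation may be altered arbitrarily on its own unknown subspace, and the contamination level $\varepsilon$ is the operator norm of the average projection onto these subspaces. For diagonal matrices the only threshold is $1/2$. We show that in general there are two sharp thresholds, $1/3$ and $\sqrt2-1$. Below $1/3$, the estimator with Huber's function has operator-norm error of order $\sigma\sqrt{\varepsilon+\log(d)/n}$ under a second moment assumption. Above $1/3$, its worst-case error grows at least as $d^{0.23}$, for every bounded odd monotone influence function and every tuning. It breaks down at $\sqrt2-1$, although the model admits dimension-free estimation up to $1/2$. For uncontaminated data, our method gives Catoni's bound with its sharp leading constant as soon as $n\gtrsim\log d$. Earlier bounds for this estimator required $n$ to exceed the effective rank.

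*MSC:* 62G35, 60B20, 15A60. *Keywords:* random matrix, heavy tails, M-estimator, breakdown point, cellwise contamination.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be i.i.d. copies of a self-adjoint $d\times d$ random matrix $Y$ with mean $\mu$, and suppose that $\|\mathbb E(Y-\mu)^2\|\le\sigma^2$. Minsker [11] proposed to estimate $\mu$ by a self-adjoint solution $\widehat T$ of

$$\sum_{j=1}^n\psi\big(\theta(Y_j-\widehat T)\big)=0,\tag{1.1}$$

where $\theta>0$ and the non-decreasing function $\psi$ is applied to the eigenvalues. When a residual is large in a few directions only, this estimator damps those directions and keeps the rest. Counting corrupted observations therefore says little about its robustness: it might survive even when all of them are corrupted.

Suppose that the $j$-th observation is altered arbitrarily on the range of an unknown projection $P_j$, and that $\frac1n\sum_jP_j\preceq\varepsilon I$. *How large can $\varepsilon$ be?* In the scalar case a bounded odd $\psi$ tolerates every $\varepsilon<1/2$ [6]. For matrices we find three regimes. Constants in the table depend on $\varepsilon$ and $\psi$.

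| Contamination level | Worst-case error in the operator norm |
|---|---|
| $\varepsilon<1/3$ | $O\big(\sigma\sqrt{\varepsilon+\log(d)/n}\big)$, for Huber's $\psi$ and suitable $\theta$ |
| $1/3<\varepsilon<\sqrt2-1$ | between $d^{0.23}(\sigma\vee\theta^{-1})$ and $d\,(\sigma\vee\theta^{-1})$ |
| $\varepsilon>\sqrt2-1$ | unbounded, already in a fixed dimension |

A $2\times2$ example explains the first threshold. Let $\sup\psi=1$, and consider a candidate error $S=\mathrm{diag}(a,-a)$ with $a$ large. A noiseless observation contributes about $1$ to the top left entry of the gradient. An outlier along the first axis turns this contribution into $-1$, a change of $2$ per unit of the budget. An outlier along $(1,1)/\sqrt2$ spends only half a unit on the first axis, yet turns the contribution into $-1/2$, a change of $3$ per unit.

This gain needs a second eigenvalue of the opposite sign, which must itself be sustained by a third, and so on. The resulting chain consumes dimensions, and this is why a power of $d$ appears.

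### 1.1. Overview of the previous work

For $d=1$, Catoni [3] proved that the error is at most $\sigma\sqrt{2t/(n-2t)}$ with probability at least $1-2e^{-t}$. His proof uses the monotonicity of the estimating equation, which is lost for matrices. Minsker [11] used chaining instead, and obtained the rate $\sigma\sqrt{t/n}$ for operator Lipschitz $\psi$ and $n\gtrsim d^2$.

The best result for (1.1) known to us is due to Minsker and Wei [12, Theorem 3.1]. For a particular $\psi$, it gives the bound $23\sigma\sqrt{t/n}$ with probability at least $1-(4d+1)e^{-t}$. It requires $n\ge104\,\bar d\,t$, where $\bar d=\operatorname{tr}\mathbb E(Y-\mu)^2/\sigma^2$ can be as large as $d$. A similar condition appears for Huber's function in [7, Theorem 3.4]. Theorem 3.1 below requires only $n\ge100t$ and has leading constant $\sqrt2$.

Other estimators achieve finer bounds that involve a weak variance; see [4, 9] for matrix means and [1] for covariance matrices. Matrix supermartingales built from Catoni's function appear in [17]. These works do not analyze the solution of (1.1).

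When each $P_j$ equals $0$ or $I$, our model is ordinary casewise contamination. When all matrices are diagonal, it is cellwise contamination [2, 8, 14] with at most a fraction $\varepsilon$ of bad cells in each coordinate. We are not aware of earlier work on the basis-free model or its thresholds.

### 1.2. Organization of the paper

Section 2 fixes the model and lists the known results that we use. Section 3 states the theorems and proves the upper bounds. Section 4 gives two examples, and Section 5 constructs the contaminations that prove sharpness.

## 2. Preliminaries

### 2.1. Definitions and notation

Matrices are self-adjoint unless stated otherwise, and projections are orthogonal. We write $\|\cdot\|$ for the operator norm and the Euclidean norm, $\|\cdot\|_1$ for the nuclear norm, and $\|\cdot\|_F$ for the Frobenius norm. Put $V=\mathbb E(Y-\mu)^2$, fix $\sigma>0$ with $\sigma^2\ge\|V\|$, and let $\bar d=\operatorname{tr}V/\sigma^2\le d$.

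**Definition 2.1.** The matrices $\widetilde Y_1,\dots,\widetilde Y_n$ form an *$\varepsilon$-contamination* of the sample if there are non-random projections $P_1,\dots,P_n$ such that

$$(\widetilde Y_j-Y_j)(I-P_j)=0\quad\text{for all }j,\qquad\frac1n\sum_{j=1}^nP_j\preceq\varepsilon I.$$

The projections are unknown. The perturbations $\widetilde Y_j-Y_j$ may have any size and may depend on the whole sample. By conditioning, one may also allow random projections that are independent of the sample.

From now on, $\widehat T$ denotes a solution of (1.1) with $\widetilde Y_j$ in place of $Y_j$. All upper bounds hold for all solutions simultaneously. We set

$$W_j=\theta(Y_j-\mu),\qquad\widetilde W_j=\theta(\widetilde Y_j-\mu).$$

Throughout, $\psi$ is continuous and non-decreasing, $x\psi(x)>0$ for $x\ne0$, and $\Psi(x)=\int_0^x\psi$. Each theorem uses one of the following conditions.

**Assumption 1** (Catoni's condition). For all real $x$, $-\log(1-x+x^2/2)\le\psi(x)\le\log(1+x+x^2/2)$.

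**Assumption 2.** The function $\psi$ is odd and $M:=\sup\psi<\infty$.

**Assumption 3.** Assumption 2 holds, and $\psi_*(x)\le\psi(Mx)/M\le x$ for $x\ge0$, where $\psi_*(x)=\dfrac{8x-x^2}{8+x^2}$.

We will use the identities

$$x-\psi_*(x)=\frac{x^2(1+x)}{8+x^2},\qquad1-\psi_*(x)=\frac{2(x-2)^2}{8+x^2},\qquad1+\psi_*(x)=\frac{8(1+x)}{8+x^2}.\tag{2.1}$$

They show that Huber's function $\operatorname{sign}(x)(|x|\wedge1)$ satisfies Assumption 3. So does the function of Catoni and Giulini [4], which equals $x-x^3/6$ on $[-\sqrt2,\sqrt2]$ and is constant on either side. For that function the condition reduces to $5x+4x^3\le27$ on $[0,3/2]$. It also satisfies Assumption 1 [4], so all our theorems apply to it.

### 2.2. Tools from linear algebra and probability

**Fact 2.1** ([11, Fact 2.6 and Lemma A.1]). The function $S\mapsto\operatorname{tr}\Psi(S)$ is convex, with gradient $\psi(S)$. Hence the solutions $\widehat T$ are the minimizers of the coercive function $T\mapsto\sum_j\operatorname{tr}\Psi(\theta(\widetilde Y_j-T))$. They form a nonempty convex set.

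**Fact 2.2** (a consequence of Lieb's theorem; see [16, Lemma 3.4]). If $Z_1,\dots,Z_n$ are independent and $\mathbb Ee^{Z_j}\preceq I+B$ for all $j$, then $\mathbb E\operatorname{tr}\exp(\sum_jZ_j)\le\operatorname{tr}e^{nB}$. In particular, if $B=aI$, then $\frac1n\sum_jZ_j\preceq(a+t/n)I$ with probability at least $1-de^{-t}$.

**Fact 2.3** (matrix Hoeffding inequality [16, Theorem 1.3]). A sum of at most $n$ independent centered matrices, each of norm at most $2$, has norm at most $\eta n$ with probability at least $1-2de^{-\eta^2n/32}$.

**Fact 2.4** (Fuchs–van de Graaf inequalities [5], unnormalized). Let $X,Z$ be arbitrary square matrices, $m=\|X\|_F^2+\|Z\|_F^2$ and $F=\|X^*Z\|_1$. Then

$$m-2F\le\|XX^*-ZZ^*\|_1\le\sqrt{m^2-4F^2}.$$

*Proof.* Let $A=XX^*$ and $B=ZZ^*$, so that $\|A^{1/2}B^{1/2}\|_1=F$. The lower bound follows from the Powers–Størmer inequality $\|A-B\|_1\ge\|A^{1/2}-B^{1/2}\|_F^2$ [13]. For the upper bound, multiply $Z$ on the right by a unitary matrix so that $\operatorname{tr}X^*Z=F$. Since $A-B$ is the self-adjoint part of $(X-Z)(X+Z)^*$, its nuclear norm is at most $\|X-Z\|_F\|X+Z\|_F$. ∎

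## 3. Main results

### 3.1. A substitute for monotonicity

To locate $\widehat T$, it is enough to know the sign of the estimating function along an extreme eigenvector of the error.

**Lemma 3.1.** *Let $\lambda>0$. Suppose that for every $S$ with $\|S\|=\lambda$ and every unit vector $v$, the quantity $\sum_j\langle v,\psi(\widetilde W_j-S)v\rangle$ is negative if $Sv=\lambda v$ and positive if $Sv=-\lambda v$. Then $\|\widehat T-\mu\|<\lambda/\theta$.*

*Proof.* Let $\mathcal F(S)=\sum_j\operatorname{tr}\Psi(\widetilde W_j-S)$. If $\|S\|=\lambda$, choose a unit vector $v$ with $Sv=\pm\lambda v$. For small $h>0$, the matrix $S\mp hvv^*$ has norm at most $\lambda$, and $\mathcal F(S\mp hvv^*)<\mathcal F(S)$ by the hypothesis and Fact 2.1.

Thus the minimum of $\mathcal F$ over the ball $\{\|S\|\le\lambda\}$ is attained only in the interior, and by convexity it is a global minimum. The convex set of global minimizers meets the open ball and avoids its boundary. It therefore lies in the open ball. ∎

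### 3.2. Catoni's bound for uncontaminated data

**Theorem 3.1.** *Let Assumption 1 hold and let $\widetilde Y_j=Y_j$. Suppose that $t\ge1$, $n\ge100t$ and $\theta=\sigma^{-1}\sqrt{2t/n}$. Then, with probability at least $1-4\bar de^{-t}$,*

$$\|\widehat T-\mu\|\le\Big(1+\frac{11t}n\Big)\,\sigma\sqrt{\frac{2t}n}.$$

The constant $\sqrt2$ cannot be improved even for $d=1$ [3]. The next lemma replaces $S$ by a scalar matrix, so that no union bound over $S$ is needed.

**Lemma 3.2.** *Let Assumption 1 hold, let $\|S\|=\lambda\le1/40$, and let $Sv=\lambda v$. Put $c=(1+7\lambda)/2$ and $g(x)=\log(1+x+cx^2)$. Then, for every $W$,*

$$\langle v,\psi(W-S)v\rangle\le\langle v,g(W-\lambda I)v\rangle.$$

*Proof.* Let $A=W-\lambda I$, $D=\lambda I-S$ and $X=A+D=W-S$. Then $Xv=Av$ and $\|D\|\le2\lambda$. With $\omega=(1+i)/2$,

$$\varphi(x):=\log(1+x+x^2/2)=\log|1+\omega x|^2=x-2\operatorname{Re}\int_0^1\frac{s\omega^2x^2}{1+s\omega x}\,ds.$$

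Put $R_A=(I+s\omega A)^{-1}$, and define $R_X$ in the same way. These are normal matrices of norm at most $\sqrt2$. Since $Xv=Av$,

$$\langle v,(\varphi(X)-\varphi(A))v\rangle=2\operatorname{Re}\int_0^1s\omega^2\langle Av,(R_A-R_X)Av\rangle\,ds.$$

Two applications of the resolvent identity give $R_A-R_X=s\omega R_A(D-s\omega DR_XD)R_A$. The middle factor has norm at most $2\lambda(1+2\lambda)$. Writing $h(x)=x^2/(1+x+x^2/2)$, we get

$$\langle v,(\varphi(X)-\varphi(A))v\rangle\le\sqrt2\,\lambda(1+2\lambda)\int_0^1\langle v,h(sA)v\rangle\,ds.$$

We have $1/h(x)=(1/x+1/2)^2+1/4$. Thus $h\le4$ everywhere, $h\ge2$ on $(-\infty,-2]$, and $h$ increases with $|x|$ on $[-2,0]$ and on $[0,\infty)$. It follows that $h(sx)\le2h(x)$ for $s\in[0,1]$. Since $\psi\le\varphi$ and $2\sqrt2(1+2\lambda)\le3$,

$$\langle v,\psi(X)v\rangle\le\langle v,(\varphi+3\lambda h)(A)v\rangle.$$

Finally, $3\lambda h\le0.3$, and $e^y\le1+7y/6$ on $[0,0.3]$. Hence $e^{\varphi(x)+3\lambda h(x)}\le1+x+cx^2$. ∎

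*Proof of Theorem 3.1.* Let $u=t/n$ and $\lambda=2u(1+11u)\le2.22u$. With $c$ as in Lemma 3.2, put

$$\beta=1-\lambda+c\lambda^2,\qquad a=(1-2c\lambda)/\beta,\qquad b=c/\beta.$$

Then $0<a\le1$, $b\ge1/2$, and $\sum_jg(W_j-\lambda I)=Z-sI$, where

$$Z=\sum_j\log(I+aW_j+bW_j^2),\qquad s=-n\log\beta.$$

Set $m=nb\theta^2\sigma^2=2bt\ge1$. We have $s/n\ge\lambda-0.6\lambda^2$ and $2b\le(1+7\lambda)/(1-\lambda)\le1+8.3\lambda$. Therefore

$$\frac{s-m-t}n\ge\lambda(1-0.6\lambda-8.3u)-2u\ge2u\big[(1+11u)(1-9.7u)-1\big]\ge0.$$

In particular, $s\ge m+t\ge2$.

Following [10], we apply Markov's inequality to $\operatorname{tr}(e^Z-I-Z)$. Fact 2.2 and convexity give

$$\mathbb E\operatorname{tr}(e^Z-I)\le\operatorname{tr}\big(e^{mV/\sigma^2}-I\big)\le\bar d\,(e^m-1).$$

Since $2b\ge a^2$, we have $\log(1+ax+bx^2)\ge-\log(1-ax+bx^2)\ge ax-bx^2$. Thus $-\mathbb E\operatorname{tr}Z\le\bar dm$, and

$$\Pr(\lambda_{\max}(Z)\ge s)\le\bar d\,\frac{e^m-1+m}{e^s-1-s}\le\bar d\,\frac{1+e^{-2}}{1-3e^{-2}}\,e^{m-s}\le2\bar de^{-t}.$$

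Outside this event, Lemma 3.2 gives the first hypothesis of Lemma 3.1. The second follows from the same argument applied to $-Y_j$ and $x\mapsto-\psi(-x)$. ∎

### 3.3. Dimension-free bounds below $1/3$

**Theorem 3.2.** *Let Assumption 3 hold, let $\Delta=1-3\varepsilon>0$ and $t>0$, and suppose that $n\ge32t/\Delta^2$. Take $\theta=\frac{M\Delta}{5\sigma}\sqrt{\varepsilon+2t/n}$. For every $\varepsilon$-contamination, with probability at least $1-3de^{-t}$,*

$$\|\widehat T-\mu\|\le\frac{500}{\Delta}\,\sigma\sqrt{\varepsilon+\frac{2t}n}.$$

The proof replaces the eigenvector $v$ by a nearby vector $Gv$ that avoids both the corrupted subspace and the large eigenvalues of the noise. For a matrix $W$ and a projection $P$, define

$$Q=I-P,\quad N=QW^2Q,\quad K=N(I+N)^{-1},\quad G=Q(I+N)^{-1},\quad L=GWG.$$

A subscript $j$ indicates that these matrices are built from $W_j$ and $P_j$.

**Lemma 3.3.** *We have $0\preceq G\preceq Q$, $\|WG\|\le1/2$, $GW^2G\preceq K$, and*

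$$(I-G)^2+GW^2G=I-G=P+K.\tag{3.1}$$

*Moreover, let $\kappa=2\theta^2\sigma^2+t/n$. Then $\|\frac1n\sum_jK_j\|\le\kappa$ with probability at least $1-de^{-t}$, and $\|\frac1n\sum_jL_j\|\le\kappa$ with probability at least $1-2de^{-t}$.*

*Proof.* The deterministic claims follow from $G=Q-K$, $PK=0$ and $GW^2G=N(I+N)^{-2}$.

Since $0\preceq K\preceq I$ and $K\preceq N$, we have $e^K\preceq I+2N$. Next, $L-QWQ=-KWG-QWK$ and $K^2\preceq N/4$. So for every vector $x$,

$$|\langle x,(L-QWQ)x\rangle|\le\|Kx\|\big(\|WGx\|+\|WQx\|\big)\le\langle x,Nx\rangle.$$

Also $\|L\|\le1/2$ and $L^2\preceq GW^2G\preceq N$. Hence

$$e^{\pm L}\preceq I\pm L+L^2\preceq I\pm QWQ+2N.$$

Because $Q_j$ is non-random, $\mathbb EQ_jW_jQ_j=0$ and $\mathbb EN_j\preceq\theta^2\sigma^2I$. Fact 2.2 completes the proof. ∎

**Lemma 3.4.** *Let Assumption 3 hold with $M=1$. Suppose that $\widetilde WQ=WQ$, $\|S\|=\lambda$, $Sv=\lambda v$ and $\|v\|=1$. Put $H=S-\widetilde W$, $p=\langle v,Pv\rangle$ and $k=\langle v,Kv\rangle$.*

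*(a) If $\lambda=2$, then $\langle v,\psi(H)v\rangle\ge1-3p-4\sqrt k$.*

*(b) If $\lambda\le1/6$, then $\langle v,\psi(H)v\rangle\ge\lambda/2-\frac72(p+k)-\langle v,Lv\rangle$.*

*Proof.* For $x\le0$ we have $\psi(x)\ge\max(x,-1)\ge\psi_*(x)$ by (2.1). Consequently $\psi(x)\ge\psi_*(x)\ge x-x^2$ on the whole line.

Let $z=Gv$, $y=v-z$ and $w=Wz$. Since $z$ lies in the range of $Q$, we have $Hz=Sz-w$. Lemma 3.3 gives

$$\|y\|^2+\|w\|^2=\langle v,y\rangle=p+k,\qquad\|w\|^2\le k\le1,\qquad\|y\|,\|z\|\le1.$$

(a) Put $f=2v-Hz=Sy+w$, so that $(H-2I)v=Hy-f$. Take coordinates in an orthonormal eigenbasis of $H$, with eigenvalues $x_i$. The Cauchy–Schwarz inequality gives

$$(x_i-2)^2|v_i|^2=|x_iy_i-f_i|^2\le\Big(\frac{x_i^2}2+4\Big)\Big(2|y_i|^2+\frac{|f_i|^2}4\Big).$$

Divide by the first factor on the right, sum over $i$, and use (2.1):

$$1-\langle v,\psi(H)v\rangle\le2\|y\|^2+\frac{\|f\|^2}4\le2\|y\|^2+\Big(\|y\|+\frac{\|w\|}2\Big)^2\le3(p+k)+\sqrt k.$$

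The claim follows since $k\le\sqrt k$.

(b) Expand $v=z+y$. The bounds $\psi(x)\ge x-x^2$ and $|\psi(x)|\le|x|\wedge1$ give

$$\langle v,\psi(H)v\rangle\ge\langle z,Hz\rangle-(\|Hz\|+\|y\|)^2.$$

The first term equals

$$\lambda-2\lambda(p+k)+\langle y,Sy\rangle-\langle v,Lv\rangle\ \ge\ \lambda-3\lambda(p+k)-\langle v,Lv\rangle.$$

The subtracted term is at most $(\lambda+\|w\|+\|y\|)^2\le3(\lambda^2+p+k)$. Now use $\lambda\le1/6$. ∎

*Proof of Theorem 3.2.* Replacing $\psi$ by $\psi(M\,\cdot)/M$ and $\theta$ by $\theta/M$, we may assume that $M=1$. Let $r=\varepsilon+2t/n$. Then $r\le(1-\Delta)/3+\Delta^2/16\le1/3$, and

$$\kappa\le\frac{2\Delta^2}{75}+\frac{\Delta^2}{32}<\frac{\Delta^2}{16},\qquad\zeta:=\varepsilon+2\kappa\le1.16\,r.$$

We work on the event where both bounds of Lemma 3.3 hold. Changing the sign of $W$ preserves $K$ and changes the sign of $L$. As $\psi$ is odd, it therefore suffices to check the case $Sv=\lambda v$ in Lemma 3.1.

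For $\lambda=2$, averaging Lemma 3.4(a) and using the concavity of the square root gives

$$\frac1n\sum_j\langle v,\psi(S-\widetilde W_j)v\rangle\ge1-3\varepsilon-4\sqrt\kappa>0.$$

Hence $\theta\|\widehat T-\mu\|<2$, which is at most $84\zeta$ if $\zeta\ge1/42$. If $\zeta<1/42$, Lemma 3.4(b) shows that the same average is positive for every $\lambda\in(7\zeta,1/6]$, so $\theta\|\widehat T-\mu\|\le7\zeta$. In both cases $\|\widehat T-\mu\|\le84\zeta/\theta\le500\,\sigma\sqrt r/\Delta$. ∎

**Remark 1.** The argument based on part (b) needs only that $\psi$ be odd, $|\psi(x)|\le|x|\wedge1$ and $\psi(x)\ge x-x^2$. For any such $\psi$, if $r<1/84$, the choice $\theta=\sqrt r/(2\sigma)$ gives the bound $28\sigma\sqrt r$ with probability at least $1-3de^{-t}$. This covers the particular function used in [12].

### 3.4. Polynomial error above $1/3$

**Theorem 3.3.** *Let Assumption 2 hold and let $\varepsilon>1/3$. Choose $x\in(0,1)$ and $R>1$ such that*

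$$\frac{1+x/R}{2(1+x)}<\varepsilon,\qquad\text{and put}\quad\gamma=\frac{\log(1/x)}{\log R}.$$

*There is $c>0$, depending only on $\psi,\varepsilon,x,R$, with the following property. Let $d\ge1/c$, $n\ge\log(2d)/c$ and $\theta,\sigma>0$. Let $Y=\sigma\xi I$, where $\xi$ is a uniform random sign. Then there is an $\varepsilon$-contamination for which, with probability at least $1-e^{-cn}$, the solution $\widehat T$ is unique and*

$$\|\widehat T-\mu\|\ge c\,d^{\gamma}\,(\sigma\vee\theta^{-1}).$$

The proof is in Section 5.2. The choice $x=3/5$, $R=9$ is allowed for every $\varepsilon>1/3$ and gives $\gamma>0.23$. Thus the exponent of $d$ jumps at $1/3$. As $\varepsilon\uparrow\sqrt2-1$, one can take $x=\sqrt2-1$ and $R\downarrow1/x$, so that $\gamma\to1$.

### 3.5. The breakdown point

**Theorem 3.4.** *Let Assumption 2 hold.*

*(a) If $\varepsilon<\sqrt2-1$, there is $C=C(\psi,\varepsilon)$ such that every $\varepsilon$-contamination satisfies*

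$$\|\widehat T-\mu\|_1\le C\Big(\frac d\theta+\frac1n\sum_{j=1}^n\|Y_j-\mu\|_1\Big).$$

*(b) Let $\varepsilon>\sqrt2-1$, and let $d$ and $n$ exceed a constant depending only on $\varepsilon$. There are non-random matrices $\Gamma_j$ such that $\widetilde Y_j=Y_j+\rho\Gamma_j$ is an $\varepsilon$-contamination for every $\rho>0$. For every sample and every $\theta$, all corresponding solutions $\widehat T$ tend to infinity as $\rho\to\infty$.*

Since $\mathbb E\|Y-\mu\|_1\le d\sigma$, part (a) bounds the expected nuclear norm of the error, and hence its operator norm, by $Cd(\sigma+\theta^{-1})$. Between the two thresholds, the average singular value of the error therefore stays bounded while the largest one may grow with $d$.

Part (b) is proved in Section 5.3. Part (a) rests on the following inequality. Its left side is familiar from null space conditions for nuclear norm minimization [15].

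**Lemma 3.5.** *For every $S$ and every projection $P$, with $Q=I-P$,*

$$\|QSQ\|_1-\|PSP\|_1\ge\|S\|_1-(1+\sqrt2)\operatorname{tr}(P|S|).$$

*Proof.* Let $S_\pm$ be the positive and negative parts of $S$, and let $m=\operatorname{tr}(P|S|)$. Since $S_+^{1/2}S_-^{1/2}=0$,

$$F:=\|S_+^{1/2}PS_-^{1/2}\|_1=\|S_+^{1/2}QS_-^{1/2}\|_1.$$

Applied to $QS_\pm^{1/2}$, Fact 2.4 gives $\|QSQ\|_1\ge\|S\|_1-m-2F$. Applied to $PS_\pm^{1/2}$, it gives $\|PSP\|_1\le\sqrt{m^2-4F^2}$. Finally, $2F+\sqrt{m^2-4F^2}\le\sqrt2\,m$. ∎

*Proof of Theorem 3.4(a).* Divide $\psi$ by $M$, so that $M=1$. Let $\eta=(1-(1+\sqrt2)\varepsilon)/4$, and choose $\Lambda$ with $\psi(\Lambda)\ge1-\eta$. Then $x\psi(x)\ge(1-\eta)|x|-\Lambda$ for all $x$.

Let $S=\theta(\widehat T-\mu)$. Fix $j$, drop the subscript, and put $H=S-\widetilde W$, $J=\psi(H)$ and $A=S-W$. Since $HQ=AQ$,

$$A=HQ+QH-QAQ+PAP.$$

Also $\|J\|\le1$ and $\operatorname{tr}(Q|H|)\ge\|QHQ\|_1=\|QAQ\|_1$. Therefore

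$$\operatorname{tr}(JA)\ge(1-2\eta)\|QAQ\|_1-\|PAP\|_1-2\Lambda d.$$

Replacing $A$ by $S$ in these three terms costs at most $3\|W\|_1$. Lemma 3.5 then gives

$$\operatorname{tr}(JS)\ge(1-2\eta)\|S\|_1-(1+\sqrt2)\operatorname{tr}(P|S|)-3\|W\|_1-2\Lambda d.$$

The left side averages to zero over $j$, by the estimating equation. Hence $2\eta\|S\|_1\le\frac3n\sum_j\|W_j\|_1+2\Lambda d$. ∎

### 3.6. The model permits every level below $1/2$

The two thresholds come from the estimator. A majority argument, for which we do not have an efficient algorithm, goes beyond both.

**Proposition 3.1.** *Let $\Delta=1-2\varepsilon>0$ and $n\ge8t/\Delta$. There is an estimator, depending on $\varepsilon$ and $\sigma$, whose error under any $\varepsilon$-contamination is at most $16\sigma\Delta^{-3/2}$ with probability at least $1-de^{-t}$.*

*Proof.* Let $\theta=\sqrt\Delta/(4\sigma)$. Call $T$ feasible if there are matrices $0\preceq G_j\preceq I$ such that

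$$\frac1n\sum_jG_j\succeq\Big(\frac12+\frac\Delta4\Big)I,\qquad\|(\widetilde Y_j-T)G_j\|\le\frac1{2\theta}\quad\text{for all }j.$$

The estimator returns a feasible matrix if there is one, and $0$ otherwise. By Lemma 3.3, $\mu$ is feasible with the stated probability.

Let $T$ and $T'$ be feasible, with witnesses $G_j$ and $G_j'$, and put $S=T-T'$. Then $\|G_j'SG_j\|\le1/\theta$ for all $j$. Exchanging $T$ and $T'$ if necessary, take a unit vector $v$ with $Sv=\|S\|v$. For some $j$, the numbers $g=\langle v,G_jv\rangle$ and $g'=\langle v,G_j'v\rangle$ satisfy $g+g'\ge1+\Delta/2$.

The component of $G_jv$ orthogonal to $v$ has squared norm at most $g(1-g)$, and similarly for $G_j'v$. By the arithmetic–geometric mean inequality,

$$\frac1\theta\ge\|S\|\Big(gg'-\sqrt{gg'(1-g)(1-g')}\Big)\ge\|S\|\,\frac{g+g'-1}2\ge\frac{\Delta\|S\|}4.\qquad∎$$

**Remark 2.** We have not determined the exact exponent of $d$ for $1/3<\varepsilon<\sqrt2-1$, or the behavior at the two thresholds themselves. Theorem 3.2 and Proposition 3.1 use the fact that the projections do not depend on the sample. Theorem 3.4(a) is deterministic and does not.

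## 4. Examples

### 4.1. Independent heavy-tailed entries

Let $Y-\mu$ be real symmetric, with independent centered entries of variance $1$ on and above the diagonal. Then $V=dI$ and $\bar d=d$. The guarantees for (1.1) in [11] and [12] require $n\gtrsim d^2$ and $n\gtrsim d\log d$, respectively. Theorem 3.1 gives

$$\|\widehat T-\mu\|\le1.11\sqrt{\frac{2d\log(4d/\delta)}n}$$

with probability at least $1-\delta$, as soon as $n\ge100\log(4d/\delta)$.

### 4.2. An artifact in every observation

Suppose that each of $n$ sites reports a matrix, such as a local covariance estimate. Each report contains an arbitrarily large artifact supported on an $m$-dimensional subspace. Assume that these subspaces are uniformly distributed, and independent of one another and of the data.

Then $\mathbb Ee^{P_j}\preceq(1+2m/d)I$, so by Fact 2.2 one can take $\varepsilon=2m/d+t/n$ with probability at least $1-de^{-t}$. If $m\le d/8$ and $n/t$ exceeds an absolute constant, Theorem 3.2 gives an error of order $\sigma\sqrt{m/d+t/n}$ with probability at least $1-4de^{-t}$. No observation needs to be clean.

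## 5. Construction of the extremal contaminations

### 5.1. Chains of $2\times2$ blocks

For $a,y>0$ and $x,q\in(0,1)$, let $u=(\sqrt q,\sqrt{1-q})^T$ and

$$B=\mathrm{diag}(a,-xa)-y\,uu^T.\tag{5.1}$$

As $y\to\infty$, one eigenvalue of $B$ tends to $-\infty$, and its spectral projection tends to $uu^T$. The other eigenvalue tends to $a(1-q(1+x))$, the value of the quadratic form on the unit vector orthogonal to $u$.

A *chain* is specified by numbers $a_0>\dots>a_\ell>0$, parameters $q_k,y_k$ and integers $r_k\ge1$ for $0\le k<\ell$, and integers $i_k\ge0$ for $0\le k\le\ell$. We set $r_{-1}=r_\ell=0$ and $u_k=(\sqrt{q_k},\sqrt{1-q_k})^T$. The pair $(S,\Gamma)$ is the direct sum of:

- $r_k$ copies of $\big((-1)^k\mathrm{diag}(a_k,-a_{k+1}),\ (-1)^ky_ku_ku_k^T\big)$ for each $k<\ell$;
- $i_k$ copies of the scalar pair $((-1)^ka_k,\,0)$ for each $k\le\ell$;
- enough zeros to reach dimension $d$.

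Let $\Pi_k$ project onto the eigenspace of $S$ for the eigenvalue $(-1)^ka_k$. Its rank is $m_k=r_k+r_{k-1}+i_k$. The projection $P$ onto the range of $\Gamma$ satisfies

$$\operatorname{tr}(\Pi_kP)=r_kq_k+r_{k-1}(1-q_{k-1}),\tag{5.2}$$

where terms with $r_{-1}$ or $r_\ell$ are zero.

Let $U_1,U_2,\dots$ be independent and Haar distributed on the group of orthogonal matrices commuting with $S$. Put $\Gamma_j=U_j\Gamma U_j^T$ and $P_j=U_jPU_j^T$. For every real symmetric $X$ that vanishes on $\ker S$,

$$\mathbb E\,U_jXU_j^T=\sum_{k=0}^\ell\frac{\operatorname{tr}(\Pi_kX)}{m_k}\,\Pi_k.\tag{5.3}$$

In both proofs below we normalize $\psi$ so that $M=1$.

### 5.2. Proof of Theorem 3.3

Here $\mu=0$. We first build a chain that nearly solves the estimating equation in expectation. We then remove the discrepancy with a few fully corrupted observations.

**Step 1: constants.** Let $\tau=\sigma\vee\theta^{-1}$, $s=\theta\sigma$ and

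$$f(a)=\mathbb E\,\psi\big(\theta(\tau a-\sigma\xi)\big)=\tfrac12\big[\psi(s+(s\vee1)a)-\psi(s-(s\vee1)a)\big].$$

The function $f$ is odd, continuous and non-decreasing, and $\psi(a-1)\le f(a)\le1$ for $a\ge1$. Moreover, $f(a)\to0$ as $a\to0$, uniformly in $s$. For bounded $s$ this follows from uniform continuity of $\psi$. For large $s$ and $0\le a\le1/2$, it follows from $f(a)\le1-\psi(s/2)$.

By the hypotheses on $\varepsilon$, we can fix $0<\eta<x\wedge\frac14$ such that $R(1-2\eta)\ge1$ and

$$\max\Big\{\frac{1+\eta+x/R}{(2-2\eta)(1+x)},\ \ \frac23\Big(\frac1{2-\eta}+\eta\Big),\ \ \eta\Big\}\le\varepsilon-6\eta.\tag{5.4}$$

Choose $0<\delta<\Lambda$, depending only on $\psi$ and $\eta$, with $f(\delta)\le\eta$ and $f(\eta\Lambda)\ge1-\eta$.

**Step 2: the chain.** Start from $a_0\ge\Lambda$ and $r_0=\lceil1/\eta\rceil$. Define $a_{k+1}=x_ka_k$ according to the table, and stop at the first $\ell$ with $f(a_\ell)\le\eta$.

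| Level $k<\ell$ | $x_k$ | $q_k$ | $r_k$ for $k\ge1$ |
|---|---|---|---|
| high: $a_k\ge\Lambda$ | $x$ | $(1+\eta)/(1+x)$ | $\lceil Rr_{k-1}\rceil$ |
| low: $a_k<\Lambda$ | $1-\eta$ | $1/(2-\eta)$ | $\lceil r_{k-1}/\eta\rceil$ |

Let $B_k$ be the block (5.1) with parameters $a_k,x_k,q_k,y_k$. Denote the diagonal entries of $f(B_k)$ by $-\alpha_k$ and $-\beta_k$, and set $\beta_{-1}=0$.

As $y_k\to\infty$, the bounded eigenvalue of $B_k$ tends to $-\eta a_k$ at a high level and to $0$ at a low level. So the limit of $f(B_k)$ is at most $-(1-\eta)I$ in the first case, and equals $-u_ku_k^T$ in the second. Fix $y_k$ so large that $\alpha_k,\beta_k\in[0,1]$, with $\alpha_k\ge1-2\eta$ at high levels and $\alpha_k\ge1/2$ at low levels. Then $r_k\alpha_k\ge r_{k-1}\beta_{k-1}$, and we may set

$$i_k=\Big\lceil\frac{r_k\alpha_k-r_{k-1}\beta_{k-1}}{f(a_k)}\Big\rceil\quad(k<\ell),\qquad i_\ell=\lceil r_{\ell-1}/\eta\rceil.$$

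For $k<\ell$,

$$(-1)^k\operatorname{tr}\big(\Pi_kf(S-\Gamma)\big)=-r_k\alpha_k+r_{k-1}\beta_{k-1}+i_kf(a_k)\in[0,1],$$

and $m_k\ge1/\eta$. For $k=\ell$ the first term is absent, and the other two sum to at most $2\eta m_\ell$. By (5.3),

$$\|\mathbb Ef(S-\Gamma_j)\|\le2\eta.\tag{5.5}$$

Since $f\le1$ and $\beta_{k-1}\le1$, we have $m_k\ge r_k(1+\alpha_k)$ for $k<\ell$. By (5.2), the three terms in (5.4) bound $\operatorname{tr}(\Pi_kP)/m_k$ at high levels, at low levels and at level $\ell$, respectively. Hence

$$\mathbb EP_j\preceq(\varepsilon-6\eta)I.\tag{5.6}$$

**Step 3: the dimension.** There are at most $1+\log(a_0/\Lambda)/\log(1/x)$ high levels, and along them $r_k=O(R^k)$. The number of low levels is bounded in terms of $\eta$ and $\Lambda/\delta$. Also $i_k\le r_k/\eta+1$ for $k<\ell$. Thus

$$\sum_km_k\le C_1(a_0/\Lambda)^{1/\gamma},$$

where $C_1$ depends only on $\psi,\varepsilon,x,R$. For $d\ge C_1$ we take $\|S\|=a_0=\Lambda(d/C_1)^\gamma$.

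**Step 4: the sample.** Take the $U_j$ independent of the data. Let $n_1=\lceil4\eta n\rceil$. If $c$ is small enough, then $\eta n>1$, so $3\eta n<n_1-1$ and $n_1\le5\eta n$. For $j\le n-n_1$, put

$$\widetilde Y_j=Y_j+\tau\Gamma_j,\qquad Z_j=\psi\big(\theta(\tau S-\widetilde Y_j)\big).$$

Since $Y_j$ is a scalar matrix, $\mathbb E[Z_j\mid U_j]=f(S-\Gamma_j)$. By (5.5), (5.6) and Fact 2.3, the inequalities

$$\Big\|\sum_{j\le n-n_1}Z_j\Big\|\le3\eta n,\qquad\sum_{j\le n-n_1}P_j\preceq(\varepsilon-5\eta)nI\tag{5.7}$$

hold together with probability at least $1-4de^{-\eta^2n/32}$. This is at least $1-e^{-cn}$ when $c\le\eta^2/96$. By Fubini's theorem, we can fix the $U_j$ so that the same bound holds for the probability over the data. The projections are now non-random and satisfy the second inequality in (5.7).

For the last $n_1$ observations take $P_j=I$. The total contamination level is then at most $\varepsilon$. Set $\widetilde Y_n=\tau S$. The range of $\psi$ contains $(-1,1)$, so on the event (5.7) there is a matrix $H$ with

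$$(n_1-1)\,\psi(H)=-\sum_{j\le n-n_1}Z_j.$$

Off this event, let $H=0$. Set the remaining $n_1-1$ observations equal to $\tau S-H/\theta$. On the event (5.7), the matrix $\tau S$ solves the estimating equation, and its norm is $\tau\Lambda(d/C_1)^\gamma$.

Finally, let $T$ be any solution. The objective is constant on the segment from $\tau S$ to $T$, so each of its convex terms is affine there. The last term is $h\mapsto\operatorname{tr}\Psi(h\theta(\tau S-T))$ for $h\in[0,1]$. Its value and derivative at $0$ are zero, so it vanishes identically. As $\Psi>0$ away from the origin, $T=\tau S$. ∎

### 5.3. Proof of Theorem 3.4(b)

Let $x=\sqrt2-1$ and $q=1/(1+x)$, so that $q+x(1-q)=2x$. Choose $p\in(\frac12,\frac23)$ with $2px<\varepsilon$, and then $\ell$ with $2p\ell>\ell+1$. For a large integer $N$, consider the chain with

$$a_k=x^k,\qquad q_k=q,\qquad m_k=\lceil Nx^{-k}\rceil,\qquad r_k=\lfloor pm_k\rfloor\quad(k<\ell).$$

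Since $p(1+x)<1$, the numbers $i_k=m_k-r_k-r_{k-1}$ are nonnegative for large $N$. By (5.2) and (5.3), $\|\mathbb EP_j\|\le2px+o(1)<\varepsilon$ as $N\to\infty$.

As $y_k\to\infty$, the bounded eigenvalue of the block $B_k$ tends to zero. Computing the trace therefore gives

$$\|B_k\|_1=y_k+(a_k+a_{k+1})-2a_k+o(1).$$

Consequently, as all $y_k$ tend to infinity,

$$\|S-\Gamma\|_1-\|\Gamma\|_1\longrightarrow\sum_{k\le\ell}m_ka_k-2\sum_{k<\ell}r_ka_k=N(\ell+1-2p\ell)+O(1).$$

Fix $N$, and then the $y_k$, so large that $\|S-\Gamma\|_1<\|\Gamma\|_1$ and $\|\mathbb EP_j\|<\varepsilon$. The chain occupies a number of dimensions that depends only on $\varepsilon$. By the strong law of large numbers, we can fix the $U_j$ so that $\frac1n\sum_{j\le n}P_j\preceq\varepsilon I$ for all large $n$.

Let $\mathcal F_\rho(T)=\sum_j\operatorname{tr}\Psi(\theta(Y_j+\rho\Gamma_j-T))$. Since $\Psi(y)/|y|\to1$ as $|y|\to\infty$, and each $U_j$ commutes with $S$,

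$$\frac{\mathcal F_\rho(\rho S)}{n\rho\theta}\longrightarrow\|\Gamma-S\|_1,\qquad\frac{\mathcal F_\rho(T)}{n\rho\theta}\longrightarrow\|\Gamma\|_1\qquad(\rho\to\infty).$$

The second limit is uniform over $T$ in any bounded set, and it is strictly larger than the first. For large $\rho$, that set therefore contains no minimizer. ∎
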